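# Small Exchangeable Urns and Polya Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balls of finitely many colors are drawn from an urn whose contents are an arbitrary function of the colors drawn earlier. Suppose the colors are exchangeable and the urn holds at most $e^{o(N)}$ balls at stage $N$. Then, for each set of colors seen, the predictive probabilities are rational functions of the counts, and the least sufficient urn size has exact order $N^r$ for an integer $r$. If the de Finetti measure is carried by the open simplex and by no algebraic hypersurface in it, that measure is a finite signed combination of Polya tree priors. An infinite tree of interacting urns, each holding $o(N^2)$ balls and depending on a fixed number of digits of the earlier observations, can generate a prior with full support only if that prior is a Polya tree. Both growth conditions are sharp.

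*Subject classification.* Primary 60G09. Secondary 62F15, 11J81, 30D20.

## 1. Introduction

Draw a ball from an urn, record its color, refill the urn in any way that is determined by the record, and repeat. Polya's rule, which adds one ball of the color just drawn, makes the colors exchangeable. So do many other rules. Indeed, every exchangeable sequence whose predictive probabilities are rational numbers comes from some rule, provided the urn may be as large as we please. Which exchangeable sequences come from an urn of moderate size?

Mauldin, Sudderth, and Williams (1990) obtained a rich supply by arranging Polya urns in a tree. Their priors are easy to update and can have full support, the two properties which Ferguson (1973) asked of a nonparametric prior. A finite tree with $r$ urns and rational initial contents can be imitated by one urn holding $O(N^r)$ balls at stage $N$. It is natural to expect that other arrangements, in which urns share balls, send the draw around loops, or are refilled nonlinearly, would lead to quite different priors with large support.

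This paper shows that they do not. Let $b(N)$ be the least urn size with which a given exchangeable sequence can be generated through stage $N$. Without any assumption on the de Finetti measure, there is a gap (Theorem 4.1): either $b(N)$ has exact order $N^r$ for an integer $r$, or
$$\limsup_{N\to\infty} N^{-1}\log b(N)>0 .$$
Suppose next that the de Finetti measure is carried by the open simplex and by no algebraic hypersurface in it. Then the first alternative holds exactly when the measure is a finite linear combination, with rational coefficients, of rational Polya tree priors whose exponents differ by integers (Theorem 7.1). No tree appears in the hypothesis. If the measure also has an absolutely continuous part, the urn need only be subexponential in probability.

There is an exact converse to the infinite construction as well. Let the urns of an infinite tree interact in any way, subject to each urn holding $o(N^2)$ balls and depending on a fixed number of digits of the earlier observations. If the observations are exchangeable and the prior has full support, it is a Polya tree prior (Theorem 5.1).

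The closest earlier characterizations all begin with an assumed form for the rule. Hill, Lane, and Sudderth (1987) take two colors and a success probability that is a function of the current proportion. They find only Polya, Bernoulli, and deterministic sequences. Johnson's postulate (see Zabell (1982)) lets the probability of a color depend only on its own count and the sample size, and Walker and Muliere (1997) characterize Polya trees by a postulate of that kind. Diaconis and Ylvisaker (1979) assume a linear posterior mean. Sariev and Savov (2024) classify the exchangeable urns in which a fixed measure is added for each color drawn. Here no form is assumed. We use only that the balls are whole and not too numerous.

The main step is therefore arithmetic. We show that a ratio of two Mellin transforms whose values at the integers have subexponential denominators is a rational function (Theorem 3.1). This is in the spirit of the theorem of Polya (1915) on integer-valued entire functions. The proof uses Schneider's auxiliary function method with binomial polynomials, as Waldschmidt (1978) did for that theorem.

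The remaining step is algebraic. It is a Bayesian counterpart of the work of Huh (2014) and of Duarte, Marigliano, and Sturmfels (2021) on rational maximum likelihood estimators. It rests on the Ore–Sato theorem and on a study of singularities suggested by Loeser and Sabbah (1991) and Franecki and Kapranov (2000). Having no published statement to quote, we give it in full.

The next section sets up urn schemes and finite Polya trees. Section 3 contains the arithmetic theorem, and section 4 derives the gap from it. Section 5 treats infinite trees. Section 6 finds the density of a prior whose predictive probabilities are rational functions, and section 7 breaks that density into Polya trees. Examples showing the limits of the results are in the final section.

## 2. Urn schemes and finite Polya trees

Let $E=\{0,\dots,k\}$ with $k\ge1$, and let $\mathbb N=\{0,1,\dots\}$. For vectors indexed by $E$, write $x_S=\sum_{i\in S}x_i$ and $x^z=\prod_i x_i^{z_i}$, and let $e_i$ be the $i$th unit vector. Let $\Delta$ be the simplex of probability vectors, and let $\Delta^\circ$ consist of those with positive coordinates.

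Let $X=(X_1,X_2,\dots)$ be exchangeable with values in $E$ and de Finetti measure $\mu$. A string of colors with count vector $n$ has probability $M(n)=\int\theta^n\,d\mu$. If $M(n)>0$, the probability that color $i$ comes next is
$$p_i(n)=M(n+e_i)/M(n).$$
The same formulas define $M(z)$ and $p_i(z)$ for $z\in(0,\infty)^E$.

An *urn scheme* assigns to each finite string of colors an urn containing a positive whole number of balls, from which the next color is drawn at random. Let $H(n)$ be the least common denominator of $p_0(n),\dots,p_k(n)$, with $H(n)=\infty$ if one of them is irrational. A scheme generating $X$ needs at least $H(n)$ balls after a string with counts $n$, and that many are enough. So the least sufficient size through stage $N$ is
$$b(N)=\max\{H(n): n_E\le N,\ M(n)>0\}.$$

Networks of urns are included. Suppose the next color is found by a walk through $m$ urns of at most $s$ balls each, where every ball names either another urn or a color. Assume that the contents are determined by the earlier colors and stay fixed during the walk, and that the walk ends almost surely. Cramer's rule then gives $H(n)\le(2s)^m$. Thus $o(N/\log N)$ urns of polynomial size have $\log b(N)=o(N)$.

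Two sets *cross* if they meet and neither contains the other. A *tree* on $E$ is a family $T$ of nonempty subsets, no two of which cross, containing $E$ and all singletons. The *children* of $S\in T$ are the maximal members of $T$ strictly inside $S$. Given numbers $u_S>0$ for $S\in T\setminus\{E\}$, the *Polya tree prior* makes the vectors $(\theta_C/\theta_S: C\text{ a child of }S)$ independent and Dirichlet with parameters $(u_C)$. It is *rational* if all the $u_S$ are rational.

Let $w_S$ be the sum of $u_C$ over the children of $S$, with $w_S=0$ for singletons. With respect to $\omega=d\theta/\prod_i\theta_i$, the prior has density proportional to
$$\prod_{S\in T\setminus\{E\}}\theta_S^{\alpha_S},\qquad \alpha_S=u_S-w_S \tag{2.1}$$
(Dennis (1991)). Put $\alpha_S=0$ for $S\notin T$. The parameters are recovered from the exponents by
$$u_S=\sum_{C\subseteq S}\alpha_C,\qquad w_S=\sum_{C\subsetneq S}\alpha_C. \tag{2.2}$$
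Two Polya tree priors, possibly on different trees, are *congruent* if their exponents $\alpha_S$ differ by an integer for every nonempty $S\ne E$.

We shall use the following familiar fact: if a rational function is analytic at a point, then its denominator in lowest terms is not zero there.

**Theorem 2.1.** Suppose the probability measure $\mu=\sum_j c_j\mu_j$ is a finite linear combination, with rational coefficients, of mutually congruent rational Polya tree priors. Then $b(N)=O(N^r)$ for some $r$.

*Proof:* The moment function of a Polya tree prior is a constant times
$$\frac{\prod_i\Gamma(z_i+u_{\{i\}})}{\Gamma(z_E+w_E)}\prod_{1<|S|<|E|}\frac{\Gamma(z_S+u_S)}{\Gamma(z_S+w_S)} .$$
Here $u_S$ and $w_S$ are given by (2.2), so that sets outside the tree contribute the factor 1. By congruence, $M_j/M_1$ is a constant times a rational function over $\mathbb Q$. It is analytic at every point of $[0,\infty)^E$ and equals 1 at the origin. So its values at count vectors are fractions whose numerators and denominators grow at most polynomially. The same is true of the predictive probabilities $p_i^{(j)}$ of $\mu_j$, and hence of
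$$p_i=\sum_j c_j\,(M_j/M_1)\,p_i^{(j)}\Big/\sum_j c_j\,(M_j/M_1).\qquad\square$$

## 3. Mellin transforms with small denominators

In this section $\|\cdot\|$ is the maximum norm on $\mathbb C^d$, the polydisc $\{z:\|z-y\|\le L\}$ is written $\mathbb D(y,L)$, and
$$\Pi=\{z:\operatorname{Re}z_i>0\text{ for all }i\}.$$
The first lemma says that a function with many integer zeros is small.

**Lemma 3.1.** There is a constant $K=K(d)\ge4$ with the following property. Let $y\in\mathbb R^d$ and $L\ge1$. Suppose $\Phi$ is holomorphic on a neighborhood of $\mathbb D(y,KL)$, has modulus at most 1 on that polydisc, and vanishes at $L^d$ or more integer points of $\mathbb D(y,L)$. Then $|\Phi|\le e^{-L}$ on $\mathbb D(y,2L)$.

*Proof:* Put $\eta=1/(d3^{d-1})$ and $m=\lceil\eta L\rceil$. A *comb* in dimension 1 is a set of $m$ integers. A comb in dimension $d$ is formed by choosing $m$ integer values of the first coordinate and a comb in dimension $d-1$ over each.

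Consider a set of integer points having at most $s$ values of each coordinate and containing no comb. It has at most $d(m-1)s^{d-1}$ points. This follows by induction, since fewer than $m$ of its slices contain combs. With $s=3L$ the bound is less than $L^d$. So the given zeros contain a comb.

Now let $\varphi$ be a holomorphic function of one variable, bounded by 1 on the closed disc of radius $KL$ about a real point $y_1$. Suppose $|\varphi|\le\beta$ at $m$ integers within distance $L$ of $y_1$. On the disc of radius $2L$, its Lagrange interpolant at these integers has modulus at most
$$\beta\sum_{j=1}^m\frac{(3L)^{m-1}}{(j-1)!\,(m-j)!}=\beta\frac{(6L)^{m-1}}{(m-1)!}\le\beta e^{6L}.$$
Hermite's integral formula bounds the remainder there by $2(3/(K-1))^m$. Apply this one coordinate at a time along the comb to get
$$|\Phi|\le 2d\,e^{6(d-1)L}\,\bigl(3/(K-1)\bigr)^{\eta L}\quad\text{on }\mathbb D(y,2L).$$
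For $K$ large, this is at most $e^{-L}$ for all $L\ge1$. $\square$

Two observations will be used in both of the next proofs.

First, let $h$ be finite, convex, and bounded above on $(0,\infty)^d$. Then $h(Nx)/N$ converges locally uniformly to a finite, convex, positively homogeneous function $h_\infty$. If $h_\infty$ has gradient $\ell$ at $a$, then $h_\infty(a)=\ell\cdot a$.

Second, let $\lceil Nx\rceil$ denote coordinatewise rounding up, and let $a$ be a density point of a set $A\subset\mathbb R^d$. For small $\delta$, the set $A_\delta=\{x\in A:\|x-a\|<\delta\}$ has Lebesgue measure greater than $\delta^d$. Suppose $\lceil Nx\rceil$ has some property for all $x\in A_\delta$ outside a set whose measure tends to zero. Then, for large $N$, at least $(\delta N)^d$ integer points of $\mathbb D(Na,\delta N)$ have that property.

**Lemma 3.2.** Let $\Phi$ be holomorphic and polynomially bounded on $\Pi$. Let $A\subset(0,\infty)^d$ be bounded and of positive measure. If the measure of $\{x\in A:\Phi(\lceil Nx\rceil)\ne0\}$ tends to zero, then $\Phi$ vanishes identically.

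*Proof:* After division by a constant and a power of $\prod_i(1+z_i)$, we may assume $|\Phi|\le1$. Suppose $\Phi\not\equiv0$. The function
$$h(x)=\log\sup\{|\Phi(z)|:\operatorname{Re}z=x\}$$
is finite and nonpositive, and it is convex by the three lines theorem. Choose a density point $a\in A$ at which $h_\infty$ has a gradient $\ell$. For small $\delta$ and all large $N$,
$$|e^{-\ell\cdot z}\Phi(z)|\le e^{\delta N/2}\quad\text{on }\mathbb D(Na,K\delta N).$$
By Lemma 3.1, the same function has modulus at most $e^{-\delta N/2}$ on $\mathbb D(Na,2\delta N)$.

Fix $w$ with real part $a$, and put $\tau=h_\infty(a)-\delta/2$. The function $e^{-\tau\zeta}\Phi(w+\zeta a)$ is of exponential type in $\operatorname{Re}\zeta\ge0$. It is bounded by 1 on the imaginary axis, and we have just shown that it is bounded on the positive real axis. The Phragmén–Lindelöf theorem, applied to the two quadrants and then to the half-plane, bounds it by 1 throughout. This bound does not depend on $w$. Thus $h((1+t)a)\le\tau t$ for $t\ge0$. Hence $h_\infty(a)\le\tau$, a contradiction. $\square$

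Let $\nu$ be a nonzero finite measure on some measurable space. Let $t_1,\dots,t_d$ be measurable functions with values in $(0,1]$, and let $g$ be one with values in $[0,1]$. For $z\in\Pi$, put
$$W(z)=\int t^z\,d\nu,\qquad V(z)=\int g\,t^z\,d\nu .$$
Both functions are holomorphic and have modulus at most $W(\operatorname{Re}z)$. On $(0,\infty)^d$, put $R=V/W$. Write $\operatorname{den}c$ for the denominator of $c$ in lowest terms, with $\operatorname{den}c=\infty$ for irrational $c$.

**Theorem 3.1.** Suppose that
$$N^{-1}\log\operatorname{den}R(\lceil Nx\rceil)\to0$$
in Lebesgue measure on some bounded set $A\subset(0,\infty)^d$ of positive measure. Then $R$ is a rational function with rational coefficients.

The proof uses three classical results.

- *Alexandrov's theorem.* A finite convex function on an open convex set has a second order Taylor expansion at almost every point (Evans and Gariepy (1992)).
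- *Siegel's lemma.* A system of at most $U/2$ homogeneous linear equations in $U$ unknowns, with integer coefficients bounded by $C\ge1$, has a nonzero integer solution bounded by $UC$ (Bombieri and Gubler (2006)).
- *Hilbert's irreducibility theorem.* If $P\in\mathbb Q[z,Y]$ is irreducible and has degree at least 2 in $Y$, then $P(n,Y)$ has a rational root for only $o(N^d)$ of the points $n\in\{1,\dots,N\}^d$ (Cohen (1981)).

*Proof:* Let $\Lambda(x)=\lim N^{-1}\log W(Nx)$. Choose a density point $a\in A$ at which $\Lambda$ has a second order expansion. With $\ell=\nabla\Lambda(a)$, we have $|\Lambda(x)-\ell\cdot x|\le C\|x-a\|^2$ near $a$.

We choose a large integer $J$ and then a large integer $N_0$, and put
$$\delta=J^{-2},\qquad \epsilon=\delta/10,\qquad D=\lceil 6J^{-1/d}\delta N_0\rceil .$$
Let $G_N$ be the set of integer points $n\in\mathbb D(Na,\delta N)$ with $(\operatorname{den}R(n))^J\le e^{\epsilon N}$. The choices can be made so that $\mathbb D(Na,K\delta N)\subset\Pi$ and the following hold for all $N\ge N_0$:
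$$(\delta N)^d\le|G_N|\le(3\delta N)^d, \tag{3.1}$$
$$J\,|\log W(x)-\ell\cdot x|\le\epsilon N\quad\text{for real }x\in\mathbb D(Na,K\delta N), \tag{3.2}$$
$$\Bigl|\prod_{i=1}^d\binom{z_i}{m_i}\Bigr|\le e^{\epsilon N}\quad\text{for }z\in\mathbb D(Na,K\delta N),\ 0\le m_i\le D. \tag{3.3}$$

The lower bound in (3.1) is the second observation above. The left side of (3.2) is at most $J(CK^2\delta^2+o(1))N$, and $J\delta^2=\delta/J$. For (3.3), we may assume $|z_i|\le2\|a\|N$, and we use
$$\Bigl|\binom{z_i}{m_i}\Bigr|\le\frac{(|z_i|+D)^D}{D!}\le\Bigl(e+\frac{2e\|a\|N}{D}\Bigr)^D .$$
The function $s\log(e+2e\|a\|/s)$ increases with $s$, and $D/N\le7J^{-1/d}\delta$. So the logarithm of the product in (3.3) is at most $\delta N\cdot O(J^{-1/d}\log J)$, uniformly in $N\ge N_0$. This is less than $\epsilon N$ when $J$ is large.

Now look for a nonzero polynomial
$$P(z,Y)=\sum_{j=0}^JP_j(z)Y^j,\qquad P_j(z)=\sum_{0\le m_i\le D}c_{m,j}\prod_i\binom{z_i}{m_i},$$
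with integers $c_{m,j}$, such that $P(n,R(n))=0$ for all $n\in G_{N_0}$. There are $(D+1)^d(J+1)\ge2|G_{N_0}|$ unknowns, and this number is polynomial in $N_0$. After multiplication by $(\operatorname{den}R(n))^J$, each equation has integer coefficients bounded by $e^{2\epsilon N_0}$. For $N_0$ large, Siegel's lemma gives a solution with $\sum|c_{m,j}|\le e^{3\epsilon N_0}$.

Put
$$\Phi=\sum_jP_j\,V^jW^{J-j}.$$
This function is holomorphic and polynomially bounded on $\Pi$, and it equals $W(x)^JP(x,R(x))$ at real points. We claim that $\Phi$ vanishes on $G_N$ for every $N\ge N_0$.

Suppose it does for some $N$. By (3.2) and (3.3),
$$|e^{-J\ell\cdot z}\Phi(z)|\le e^{5\epsilon N}\quad\text{on }\mathbb D(Na,K\delta N).$$
By (3.1) and Lemma 3.1, the bound improves to $e^{-5\epsilon N}$ on $\mathbb D(Na,2\delta N)$. That polydisc contains $G_{N+1}$ if $N_0$ is large. So, for $n\in G_{N+1}$, (3.2) gives $|P(n,R(n))|\le e^{-4\epsilon N}$. The integer $(\operatorname{den}R(n))^JP(n,R(n))$ then has modulus at most $e^{\epsilon(N+1)-4\epsilon N}<1$, and must be zero. The claim follows by induction.

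Lemma 3.2, applied to $A_\delta$, now shows that $P(x,R(x))=0$ for all $x\in(0,\infty)^d$. Since $R$ is analytic, the same equation holds for some factor of $P$ that is irreducible over $\mathbb Q$. That factor involves $Y$, and it has the rational root $R(n)$ at every $n\in G_N$. By (3.1) and Hilbert's theorem, it has degree 1 in $Y$. $\square$

## 4. The size of an exchangeable urn

Let $R_0,\dots,R_k$ be rational functions over $\mathbb Q$ which are analytic and nonnegative on $(0,\infty)^d$ and have sum 1. Write $R_i=A_i/B$, where the $A_i\in\mathbb Z[z]$ have no common nonconstant factor and $B=\sum_i A_i$. Call $r=\max_i\deg A_i$ the *degree* of the family.

**Lemma 4.1.** The polynomial $B$ has no zero in $(0,\infty)^d$. The maximum, over $n\in\{1,\dots,N\}^d$, of the least common denominator of the $R_i(n)$ lies between two positive multiples of $N^r$.

*Proof:* Each irreducible factor of $B$ fails to divide some $A_i$, and so divides the reduced denominator of that $R_i$. This proves the first assertion, and the upper bound follows.

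The common complex zeros of the $A_i$, if there are any, have codimension at least 2. So there are positive integer vectors $n^0,v$ such that the polynomials $A_i(n^0+tv)$ have no common root and have maximal degree $r$ in $t$. Some combination of them with coefficients in $\mathbb Z[t]$ is a nonzero integer $c$. At each positive integer $t$, their greatest common divisor therefore divides $c$. The least common denominator is then at least $\max_i|A_i(n^0+tv)|/|c|$, which has order $t^r$. $\square$

**Theorem 4.1.** Let $X$ be any exchangeable sequence with values in $E$, and suppose $\log b(N)=o(N)$. Then the following are true.

(a) For each nonempty $I\subseteq E$, the $p_i(n)$ are given by rational functions over $\mathbb Q$ on the set of $n$ such that $M(n)>0$ and $\{j:n_j>0\}=I$.

(b) There are an integer $r\ge0$ and constants $c,C>0$ such that $cN^r\le b(N)\le CN^r$ for all $N\ge1$.

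*Proof:* Let $\nu$ be the restriction of $\mu$ to $\{\theta:\theta_j>0\text{ for all }j\in I\}$. If $\nu=0$, the set in (a) is empty. Otherwise apply Theorem 3.1 with $t=(\theta_j)_{j\in I}$ and $g=\theta_i$. This gives (a). Lemma 4.1 gives (b), with $r$ the largest of the degrees belonging to the various sets $I$. $\square$

The number $b(N)$ refers to the worst history. When $\mu$ has an absolutely continuous part, typical histories are enough.

**Theorem 4.2.** Suppose $\mu$ is not singular with respect to Lebesgue measure on $\Delta$. Suppose $X$ is generated by an urn scheme which holds $Z_N$ balls after $N$ draws, and $N^{-1}\log Z_N\to0$ in probability. Then each $p_i$ is a rational function over $\mathbb Q$ on $(0,\infty)^E$.

*Proof:* There are $c>0$ and a set $A_0\subset\Delta^\circ$ of positive measure on which $d\mu\ge c\,d\theta$. The probability that the first $m=n_E$ draws have counts $n$ is at least
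$$c\,\frac{m!}{(m+k)!}\,\mathcal D_n(A_0),$$
where $\mathcal D_n$ is the Dirichlet distribution with parameters $n_i+1$.

Take $n=\lceil Nx\rceil$, where $x/x_E\in A_0$ is a density point of $A_0$. Then $\mathcal D_n$ has density $O(N^{k/2})$, and its mean squared distance from $x/x_E$ is $O(1/N)$. So $\mathcal D_n(A_0)\to1$. By Egorov's theorem, there is a set $A\subset\{x>0:1\le x_E\le2\}$ of positive measure on which the displayed quantity is at least $c'N^{-k}$ for all large $N$.

Each integer point equals $\lceil Nx\rceil$ for a set of $x$ of measure $N^{-k-1}$. So, for $\epsilon>0$ and large $N$, the measure of $\{x\in A:\log H(\lceil Nx\rceil)>\epsilon N\}$ is at most
$$\frac1{c'N}\sum_{m\le3N}\Pr[\log Z_m>\epsilon m/3].$$
This tends to zero, and Theorem 3.1 applies. $\square$

## 5. Infinite trees of urns

Here is a simple form of posterior consistency.

**Lemma 5.1.** If $\theta^0\in\Delta^\circ$ lies in the support of $\mu$, then the probability measures proportional to $\theta^{t\theta^0}d\mu(\theta)$ converge weakly to the point mass at $\theta^0$ as $t\to\infty$.

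*Proof:* The continuous function $\theta\mapsto\theta^{\theta^0}$ has its only maximum on $\Delta$ at $\theta^0$, and every neighborhood of $\theta^0$ has positive measure. $\square$

Now let each observation be an infinite sequence of digits from $E$. A *tree of urns* has an urn at every finite string $q$ of digits. The observation $X_{N+1}$ is made by starting at the empty string and drawing each digit from the urn at the string obtained so far. The contents of every urn may depend on $X_1,\dots,X_N$, including the observations that never reached it.

In the scheme of Mauldin, Sudderth, and Williams, the proportion of color $i$ at $q$ is
$$\frac{n_{qi}+u(q)_i}{n_q+u(q)_E}, \tag{5.1}$$
where $n_q$ is the number of observations beginning with $q$. By their Theorems 4.1, 4.2, and 6.1, the observations are then exchangeable, and the de Finetti measure $Q_u$ has full support in the weak topology when all the $u(q)_i$ are positive.

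**Theorem 5.1.** Let $X_1,X_2,\dots$ be exchangeable infinite sequences of digits whose de Finetti measure $Q$ has full support. The following are equivalent.

(a) They can be generated by a tree of urns such that, for each $q$, the urn at $q$ is determined by the first $s(q)<\infty$ digits of the earlier observations, and its size after $N$ observations is at most a nonrandom number $b_q(N)=o(N^2)$.

(b) $Q=Q_u$, where every $u(q)_i$ is positive and rational.

*Proof:* To get (a) from (b), clear the denominators of $u(q)$ in (5.1).

Assume (a). Fix $q$, and fix $s\ge s(q)$ greater than the length of $q$. Let $\Theta$ have distribution $Q$, and let $\mu$ be the distribution of the probability vector $\theta$ which $\Theta$ induces on $E^s$. Then $\mu$ has full support. For a vector indexed by $E^s$, the subscript $q$ denotes the sum over the strings beginning with $q$.

Condition on the first $s$ digits of the observations, and let $n$ be their count vector. Since these digits determine the urn at $q$, its proportions are
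$$R_i(n)=\int\theta_{qi}\,\theta^n\,d\mu\Big/\int\theta_q\,\theta^n\,d\mu .$$
These numbers are positive because $\mu$ has full support. As in Theorem 4.1, fix the set of positive coordinates of $n$ and apply Theorem 3.1, now with $\theta_q\,d\mu$ in place of $d\mu$ and with $g=\theta_{qi}/\theta_q$. By Lemma 4.1, each resulting family has degree at most 1. So the denominators grow at most linearly, and for some $c>0$,
$$R_i(n)\ge c/(N+1)\quad\text{after any }N\text{ observations}. \tag{5.2}$$

Next we show, by induction on length, that $\Theta$ almost surely gives positive mass to every finite string. If this holds for $q$, then the stages at which $q$ is visited have positive density. By (5.2) and Lévy's conditional Borel–Cantelli lemma, $qi$ is visited almost surely. But $qi$ is almost surely never visited on the event that $\Theta$ gives it mass zero. So that event is null. It follows that $\mu$ is carried by the open simplex, and hence $R_i(z)$ is continuous on the closed orthant.

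On the open orthant, $R_i=A_i/B$ with $A_i$ and $B$ affine. By Lemma 5.1, $R_i(tz)\to z_{qi}/z_q$ as $t\to\infty$. So, up to one constant factor, the linear parts of $A_i$ and $B$ are $z_{qi}$ and $z_q$. That is,
$$R_i(z)=\frac{z_{qi}+u(q)_i}{z_q+u(q)_E}$$
with rational $u(q)_i$. Continuity at the origin gives $u(q)_i=u(q)_ER_i(0)$. We cannot have $u(q)_E<0$, since $B$ has no positive zero. Nor can we have $u(q)_E=0$, since $z_{qi}/z_q$ has no limit at the origin. Thus all the $u(q)_i$ are positive, and by continuity the proportions are (5.1) after every history. $\square$

**Corollary 5.1.** If $\mu$ has full support in $\Delta$ and $b(N)=o(N^2)$, then $\mu$ is a Dirichlet distribution with positive rational parameters.

*Proof:* Repeat the argument with $q$ empty and $s=1$. $\square$

## 6. Rational predictive probabilities and their densities

Call $\mu$ *nondegenerate* if $\mu(\Delta^\circ)=1$ and every polynomial which vanishes on the support of $\mu$ vanishes on $\Delta$. Every absolutely continuous prior is nondegenerate. So is every prior on $\Delta^\circ$ with full support.

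Consider a rational function whose poles all lie on hyperplanes $x_S=0$, and call the sets $S$ that occur its *polar sets*. If $S$ and $S'$ cross, then no other form $x_U$ is a linear combination of $x_S$ and $x_{S'}$. So, near a general point of $\{x_S=x_{S'}=0\}$, the function has a Laurent expansion in $x_S$ and $x_{S'}$.

**Definition.** The function is *separated* if, for every crossing pair, no term of this expansion has both exponents negative.

An equivalent condition is that the function be locally the sum of one with no pole on $x_S=0$ and one with no pole on $x_{S'}=0$. This then holds at every point of the intersection through which no other polar hyperplane passes.

**Theorem 6.1.** Suppose $\mu$ is nondegenerate and each $p_i$ is a rational function over $\mathbb Q$ on $(0,\infty)^E$. Then
$$d\mu=r(\theta)\prod_{S\in T_0}\theta_S^{\alpha_S}\,d\omega,$$
where $T_0$ is a tree, the $\alpha_S$ are rational, and $r$ is a separated rational function. No polar set of $r$ belongs to $T_0$ or crosses a member of $T_0$.

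The proof occupies this section. It uses two known results over $\mathbb C$, which are Theorems 7 and 8 in Chen and Koutschan (2019).

- *The Ore–Sato theorem.* Suppose nonzero rational functions $\rho_i$ satisfy $\rho_i(z)\rho_j(z+e_i)=\rho_j(z)\rho_i(z+e_j)$. Then there is a nonzero rational $h$ such that each $\rho_i(z)h(z)/h(z+e_i)$ is a constant times a product of integer powers of polynomials of degree 1.
- Every closed rational 1-form is $dg+\sum_j\alpha_j\,dq_j/q_j$, with $g$ rational, the $\alpha_j$ constant, and the $q_j$ irreducible polynomials.

We begin by turning the predictive rule into differential equations. On $O=(0,\infty)^E$, write the image of $\mu\times ds/s$ under $(\theta,s)\mapsto s\theta$ as $F\,dx/\prod_i x_i$. Then $F$ is a Schwartz distribution, homogeneous of degree zero, and
$$G(z)=\int x^ze^{-x_E}F\,\frac{dx}{\prod_i x_i}=\Gamma(z_E)M(z). \tag{6.1}$$
There are polynomials $B,C_i$ over $\mathbb Q$ such that
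$$G(z+e_i)/G(z)=z_E\,p_i(z)=z_i+C_i(z)/B(z). \tag{6.2}$$
Let $m=\deg B$. By Lemma 5.1, the last term of (6.2) is $o(t)$ along $z=t\theta$ whenever $\theta\in\Delta^\circ$ is in the support of $\mu$. By nondegeneracy, $\theta$ can be chosen off the zeros of the leading forms of $B$ and of the nonzero $C_i$. Hence $\deg C_i\le m$. Let $B^*$ and $C_i^*$ be the homogeneous parts of degree $m$.

Under the transform (6.1), the operator $D_i=x_i-x_i\partial_i$ becomes multiplication by $z_i$, and multiplication by $x_i$ becomes the shift by $e_i$. In logarithmic coordinates, with $\operatorname{Re}z$ fixed, (6.1) is the Fourier transform of a finite measure. So (6.2) gives
$$B(D)(x_i\partial_iF)=C_i(D)F. \tag{6.3}$$

Each $D_i$ is the sum of an operator which raises the degree of homogeneity by 1 and one which preserves it. The part of (6.3) of degree $j$ is therefore a separate equation $L_{ij}F=0$, for $0\le j\le m$. The operator $L_{ij}$ has polynomial coefficients and order at most $m-j+1$. Its symbol of that order is
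$$x_i\xi_i\times\bigl(\text{the coefficient of }t^j\text{ in }B^*(tx-x\xi)\bigr), \tag{6.4}$$
where $x\xi$ is the coordinatewise product. The equation for $j=m$ is
$$B^*(x)\,x_i\partial_iF=C_i^*(x)F. \tag{6.5}$$

**Lemma 6.1.** There is a product $\Phi=\prod_j q_j^{\alpha_j}$ of complex powers of distinct irreducible homogeneous polynomials such that $\partial_i\Phi/\Phi=C_i^*/(x_iB^*)$. It is homogeneous of degree zero, and all its branches satisfy all the equations $L_{ij}\Phi=0$.

*Proof:* Put $\gamma_i=C_i^*/(x_iB^*)$ and $\rho_i(z)=G(z+e_i)/(z_iG(z))$. For general $x$,
$$\rho_i(tx)=1+\gamma_i(x)/t+O(t^{-2}).$$
The $\rho_i$ satisfy the identities in the Ore–Sato theorem. At order $t^{-2}$, those identities say that $\partial_i\gamma_j=\partial_j\gamma_i$. At order $t^{-1}$, the conclusion of the theorem says that $\gamma_i$ is $\partial_ih^*/h^*$ plus a sum of reciprocals of linear forms. Here $h^*$ is the quotient of the leading forms of $h$.

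So $\sum_i\gamma_i\,dx_i$ is closed and has only simple poles. In its representation above, $g$ can have no pole, since that would give some $\gamma_i$ a multiple pole. Because $\gamma_i(tx)\to0$, the polynomial $g$ is constant. The $q_j$ divide $B^*\prod_i x_i$ and so are homogeneous.

By nondegeneracy, there is a ball in $O$ on which $B^*$ has no zero and $F$ is not zero. By (6.5), $F$ is a nonzero constant multiple of $\Phi$ there. The remaining assertions follow by analytic continuation. $\square$

**Lemma 6.2.** Let $x^0\in\mathbb C^E$ have no zero coordinate. Let $(y,y')$ be holomorphic coordinates centered at $x^0$, where $y$ has one or two components. Suppose a branch of $\Phi$ is $y^{\beta^0}$ times a holomorphic function, and expand it as $\sum_\beta\varphi_\beta(y')y^\beta$. If some nonzero term has no component of $\beta$ in $\mathbb N$, then
$$B^*(x-x\xi)=0$$
for every $x$ near $x^0$ on $Z=\{y=0\}$ and every $\xi$ conormal to $Z$ at $x$.

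*Proof:* Call a term *singular* if no component of its exponent is in $\mathbb N$. A differential operator with holomorphic coefficients cannot produce a singular term from one that is not singular. Among the nonzero singular terms, keep those for which the sum of the components of $\beta-\beta^0$ is least. Let $\beta$ be the one among these for which $\beta_1-\beta^0_1$ is least.

Suppose $L$ has order at most $l$, and its symbol of order $l$ does not vanish on all the conormals. Then $L$ is a nonzero sum $\sum_{|\kappa|=l}c_\kappa(y')\partial_y^\kappa$, plus terms that lower the total degree in $y$ by less than $l$. Take the $\kappa$ with $c_\kappa\ne0$ for which $\kappa_1$ is greatest. The coefficient of $y^{\beta-\kappa}$ in $L\Phi$ receives just one contribution, which is $c_\kappa\varphi_\beta$ times nonzero falling factorials. Thus $L\Phi\ne0$.

So all the symbols (6.4) vanish on the conormals. If $\xi\ne0$, then some $x_i\xi_i\ne0$, and the conclusion follows. The case $\xi=0$ follows by continuity. $\square$

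**Lemma 6.3.** $\Phi=P(x)\prod_Sx_S^{\alpha_S}$, where $S$ ranges over the nonempty subsets of $E$, the $\alpha_S$ are rational, and $P$ is a polynomial divisible by no $x_S$.

*Proof:* Let $q$ be a factor in Lemma 6.1 whose exponent is not in $\mathbb N$, and suppose that $Z=\{q=0\}$ is not a coordinate hyperplane. Put $\xi=\nabla q(x)$ and $v=x\xi$. Lemma 6.2, applied at a general point of $Z$, gives $B^*(x-\lambda v)=0$ for all $x\in Z$ and $\lambda\in\mathbb C$. The Zariski closure of the set of these points $x-\lambda v$ is therefore a proper subvariety. It is irreducible and contains $Z$, so it equals $Z$. Hence
$$q(x-\lambda v)=0\qquad(x\in Z,\ \lambda\in\mathbb C). \tag{6.6}$$

Let $\sigma_l=\sum_ix_i\xi_i^l$, and let $q''$ be the Hessian matrix. On $Z$, Euler's identity gives $\sigma_1=0$. The coefficients of $\lambda$ and $\lambda^2$ in (6.6) give $\sigma_2=0$ and $v\cdot q''v=0$. In particular, the vector field $v$ is tangent to $Z$, and $\sigma_2=aq$ for a polynomial $a$. Differentiate this identity to get
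$$\xi_i^2+2(q''v)_i=a\,\xi_i\quad\text{on }Z.$$
Multiplying by $v_i$ and summing shows that $\sigma_3=0$ on $Z$. The same formula shows that the derivative of $\sigma_l$ along $v$ is
$$(1-l/2)\,\sigma_{l+1}+(l/2)\,a\,\sigma_l\quad\text{on }Z.$$
By induction, every $\sigma_l$ with $l\ge1$ vanishes on $Z$.

At a smooth point of $Z$, let $c$ be a nonzero value among the $\xi_i$, and let $S=\{i:\xi_i=c\}$. Vandermonde's determinant gives $x_S=0$. Since $Z$ is irreducible, it is one of the hyperplanes $x_S=0$.

Finally, for $i\in S$, the exponent $\alpha_S$ is the constant value of $x_S\gamma_i$ on that hyperplane. It is rational because $\gamma_i$ has rational coefficients. $\square$

*Proof of Theorem 6.1:* By Lemma 6.3, $\Phi$ is analytic on all of $O$. On $\Delta^\circ$, it and each of its derivatives are bounded by a constant times a negative power of $\min_i\theta_i$. So its transform $\tilde G$, defined as in (6.1), converges when all the $z_i$ are large, and integration by parts is then allowed. Since $\Phi$ satisfies (6.3), $\tilde G$ satisfies the same recurrences as $G$.

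Choose a real $z^0$ with large coordinates such that $B(z^0+n)\ne0$ for all $n\in\mathbb N^E$. Then $\tilde G(z^0+n)=c\,G(z^0+n)$ for a constant $c$. The measures $\theta^{z^0}\Phi\,d\omega$ and $c\,\theta^{z^0}d\mu$ thus have the same moments, and so are equal. Hence $c\ne0$. After rescaling $P$, we have $d\mu=\Phi\,d\omega$.

Let $S$ and $S'$ cross, and put $Z=\{x_S=x_{S'}=0\}$. The map
$$(x,\lambda,\lambda')\mapsto x-x(\lambda1_S+\lambda'1_{S'})$$
from $Z\times\mathbb C^2$ to $\mathbb C^E$ has a surjective differential at $(x,0,0)$ whenever $x_{S\cap S'}\ne0$. Indeed, the forms $x_S,x_{S'}$, evaluated at the vectors $x1_S,x1_{S'}$, give a matrix of determinant $-x_{S\cap S'}^2$. So $B^*$ cannot vanish on the image of any neighborhood of such a point. By Lemma 6.2, the expansion of $\Phi$ in $x_S,x_{S'}$ at a general point of $Z$ has no singular term.

Some term of that expansion has exponent exactly $\alpha_{S'}$ in $x_{S'}$. So, if $\alpha_S\notin\mathbb Z$, then $\alpha_{S'}\in\mathbb N$. It follows that the sets with nonintegral exponents, together with $E$ and the singletons, form a tree $T_0$. It also follows that no polar set of
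$$r=P\prod_{S\notin T_0}x_S^{\alpha_S}$$
crosses a member of $T_0$. For two crossing polar sets, $r/\Phi$ is holomorphic near a general point of $Z$. Thus $r$ is separated. $\square$

## 7. Decomposition into Polya trees

The first step is a partial fraction expansion.

**Lemma 7.1.** A separated rational function $r$ of finitely many variables is a finite linear combination of products $\prod_{S\in\mathcal S}x_S^{m_S}$ with integer exponents, where no two members of $\mathcal S$ cross. Each member of $\mathcal S$ can be taken to be a singleton or a subset of a polar set of $r$.

*Proof:* Use induction on the number of variables. Expand in one variable $x_0$:
$$r=\sum_{l\ge0}a_lx_0^l+\sum_{S\ni0}\sum_{l\ge1}a_{S,l}\,x_S^{-l}.$$
The coefficients are rational in the other variables. It suffices to show that they are separated, that their polar sets lie in polar sets of $r$, and that each polar set of $a_{S,l}$ is inside $S$ or disjoint from it.

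The coefficient $a_l$ is an integral of $r\,x_0^{-l-1}$ over a large circle. So its polar sets are among those of $r$ which omit 0, and it inherits separation from $r$.

Fix a polar set $S\ni0$, and use $s=x_S$ as a coordinate in place of $x_0$. The poles of $a_{S,l}$ come from the restrictions to $s=0$ of the other polar forms $x_U$. A set $U$ which crosses $S$ contributes no pole, because $r$ is separated. For any other $U$, the restriction is $\pm x_A$, where $A$ omits 0 and is one of $U$, $S\setminus U$, or $U\setminus S$. This set $A$ is inside $S$ or disjoint from it.

It remains to consider two such sets $A,A'$ which cross. If both are inside $S$, put $\bar A=S\setminus A$ and $\bar A'=S\setminus A'$. Otherwise both are disjoint from $S$, and we put $\bar A=S\cup A$ and $\bar A'=S\cup A'$. In either case, the only forms $x_U$ in the span of $s,x_A,x_{A'}$ are those of $S,A,\bar A,A',\bar A'$. Also, each of $A,\bar A$ crosses each of $A',\bar A'$.

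Work near a general point of $\{s=x_A=x_{A'}=0\}$. For $j,j'\ge1$, the coefficient of $x_A^{-j}x_{A'}^{-j'}$ in $a_{S,l}$ is a constant times the integral of
$$r\,s^{l-1}x_A^{j-1}x_{A'}^{j'-1}$$
over $|s|=\epsilon/2$, $|x_A|=|x_{A'}|=\epsilon$. For fixed $s$, the integral in the other two variables is a sum of four double residues, one for each of the crossing pairs just listed. All four vanish because $r$ is separated. $\square$

Let $f=d\mu/d\omega$, $T_0$, and $\alpha_S$ be as in Theorem 6.1. By a *monomial* we now mean a product
$$g=\prod_{S\in T}x_S^{\beta_S}$$
of total degree 1, where $T\supseteq T_0$ is a tree, $\beta_S-\alpha_S\in\mathbb Z$ for $S\in T_0\setminus\{E\}$, and $\beta_S\in\mathbb Z$ for $S\notin T_0$. The degree condition only fixes $\beta_E$, which has no effect on $\Delta$.

**Lemma 7.2.** On $\Delta^\circ$, $f$ is a finite linear combination of monomials.

*Proof:* Introduce a variable $y_C$ for each $C\in T_0\setminus\{E\}$. Let $\bar y_C$ be the sum of the variables of $C$ and its siblings. Put $\theta_i(y)=\prod_{C\ni i}y_C/\bar y_C$.

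A polar set $U$ of $r$ is a union of siblings in $T_0$. So $\theta_U(y)$ is the sum of their variables, multiplied by integer powers of various $y_C$ and $\bar y_C$. Thus each polar set of $r(\theta(y))$ lies within one family of siblings. Two of these sets cross only if they come from crossing polar sets of $r$. At a general point where the two corresponding forms vanish, no $y_C$, no $\bar y_C$, and no other polar form $\theta_U(y)$ vanishes. Hence $r(\theta(y))$ is separated.

Apply Lemma 7.1 and substitute $y_C=\theta_C$, so that $\theta(y)=\theta$. Each noncrossing family in the expansion becomes a family of unions of siblings, which forms a tree together with $T_0$. $\square$

Individual monomials may fail to be integrable. For every nonempty $U\subseteq E$, put
$$u_U(g)=\sum_{S\in T,\ S\subseteq U}\beta_S .$$
This number is rational, and its class modulo 1 does not depend on $g$. It is the sum of the $u_S(g)$ over the maximal members $S$ of $T$ contained in $U$. Call $g$ *proper* if all the $u_U(g)$ are positive. By (2.1) and (2.2), proper monomials are constant multiples of the densities of mutually congruent rational Polya tree priors.

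**Lemma 7.3.** On $\Delta^\circ$, $f$ is a finite linear combination of proper monomials.

*Proof:* Choose positive numbers $\epsilon_i$, $i\in E$, which together with 1 are linearly independent over $\mathbb Q$. Take them so small that $\epsilon_E$ is less than every positive value of every $u_U$. Put
$$\tau(g)=\max_U\frac{\epsilon_U-u_U(g)}{|U|}.$$
The value of each quotient determines both $U$ and $u_U(g)$, and it is never zero. If $\tau(g)<0$, then $g$ is proper. Only finitely many positive values of $\tau(g)$ lie below any given bound. So it suffices to take a representation $f=\sum c_gg$ whose largest value $\tau$ is positive, and to find one whose values are all smaller.

Write $\tau=(\epsilon_U-c)/|U|$. Then $c\le0$ and $U\ne E$. Every term has $u_U(g)\ge c$. Call a term *extreme* if equality holds. These are exactly the terms with $\tau(g)=\tau$.

Multiply the coordinates in $U$ by $\lambda\downarrow0$. A monomial becomes $\lambda^{u_U(g)}(g^U+O(\lambda))$, where $g^U$ is obtained by replacing $x_S$ with $x_{S\setminus U}$ whenever $S\not\subseteq U$. In the coordinates $\log(x_i/x_0)$, this scaling is a translation and $\omega$ is Lebesgue measure. Since $c\le0$ and $f$ is integrable, the leading terms must cancel:
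$$\sum_{g\text{ extreme}}c_g\,g^U=0. \tag{7.1}$$

For any monomial $g'$, put $\tilde u_V(g')=u_V(g')+\tau|V|-\epsilon_V$. Then $\tau(g')<\tau$ if and only if all the $\tilde u_V(g')$ are positive. By additivity, it is enough to check this for $V$ in the tree of $g'$. An extreme term $g$ has $\tilde u_U(g)=0$ and $\tilde u_V(g)>0$ for $V\ne U$. By additivity again, $U$ belongs to its tree $T$.

Let $S^*$ be the least member of $T_0$ strictly containing $U$. For an extreme $g$, let
$$U\subsetneq S_1\subsetneq\dots\subsetneq S_l=S^*$$
be the chain in $T$ from $U$ to $S^*$, and put $t_j=x_{S_j\setminus U}/x_{S_j}$. The numbers $w(g)=\sum_{S\subsetneq S^*}\beta_S$ differ by integers. Let $w^*$ be their maximum over the extreme terms. Define integers $m_j=\beta_{S_j}$ for $j<l$ and $m_l=w^*-w(g)\ge0$, and put
$$\hat g=g\,t_1^{m_1}\cdots t_l^{m_l}.$$
Direct substitution gives $\hat g(x)=t_l^{w^*}g^U(\hat x)$, where $\hat x$ is $x$ with its coordinates in $S^*$ divided by $t_l$. Neither $t_l$ nor $\hat x$ depends on $g$. So (7.1) gives $\sum c_g\hat g=0$, and we may replace each extreme $g$ by $g-\hat g$.

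Now telescope, using $1-t_j=x_U/x_{S_j}$ and finite geometric sums. This writes $g-\hat g$ as a signed sum of terms
$$g'=g\,t_1^{m_1}\cdots t_{j-1}^{m_{j-1}}\,t_j^{\,p}\,x_U/x_{S_j},\qquad 1\le j\le l,$$
where $p$ is an integer and $p\ge\min(0,m_j)$. Each $g'$ is a monomial. Its tree is obtained from $T$ by removing $S_1,\dots,S_{j-1}$ and adding $S_1\setminus U,\dots,S_j\setminus U$. Since $\tilde u_U(g)=0$, we have
$$\tilde u_U(g')=1,\qquad \tilde u_{S_i\setminus U}(g')=\tilde u_{S_i}(g)\quad(i<j),$$
$$\tilde u_{S_j\setminus U}(g')=\tilde u_{S_j}(g)-\beta_{S_j}+p .$$
At all other members of the new tree, $\tilde u$ is unchanged.

If $p\ge0$, the last quantity is at least the sum of $\tilde u_C(g)$ over the children $C$ of $S_j$ in $T$, which is positive. If $p<0$, then $j<l$ and $p\ge\beta_{S_j}$, so it is at least $\tilde u_{S_j}(g)>0$. Thus $\tau(g')<\tau$. $\square$

Here now is the classification.

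**Theorem 7.1.** Let $X$ be exchangeable with a nondegenerate de Finetti measure $\mu$. The following are equivalent.

(a) $\log b(N)=o(N)$.

(b) $b(N)=O(N^r)$ for some $r$.

(c) $\mu$ is a finite linear combination, with rational coefficients, of mutually congruent rational Polya tree priors.

If $\mu$ is not singular with respect to Lebesgue measure, they are also equivalent to the following.

(d) $X$ is generated by an urn scheme whose size $Z_N$ after $N$ draws satisfies $N^{-1}\log Z_N\to0$ in probability.

*Proof:* Theorem 2.1 shows that (c) implies (b). Clearly (b) implies (a), and (a) implies (d).

Assume (a), or assume (d) with $\mu$ not singular. By Theorem 3.1 or Theorem 4.2, the $p_i$ are rational functions over $\mathbb Q$ on $(0,\infty)^E$. Theorem 6.1 and Lemma 7.3 give $\mu=\sum_j c_j\mu_j$, with mutually congruent rational Polya tree priors $\mu_j$.

Each $M(n)$ is rational, being a product of proportions in urns, and so is each $M_j(n)$. The linear equations $\sum_jc_jM_j(n)=M(n)$, $n\in\mathbb N^E$, have a solution, and hence have a rational one. Since moments determine signed measures on $\Delta$, this proves (c). $\square$

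## 8. Remarks

The bound $e^{o(N)}$ cannot be replaced by $e^{O(N)}$. Take two colors, and let $P_j$ be the shifted Legendre polynomials on $[0,1]$, which have integer coefficients and are bounded by 1. Consider the positive densities
$$1+\sum_{j\ge2}a_j2^{-j}P_j(\theta),\qquad a_j\in\{0,1\}.$$
By orthogonality, only the terms with $j\le N$ affect moments of order at most $N$. These moments have the common denominator $2^N\operatorname{lcm}(1,\dots,2N+1)$. So $b(N)=e^{O(N)}$ for uncountably many priors, whereas Theorem 7.1(c) describes only countably many.

The bound $o(N^2)$ in section 5 is sharp as well. The density $\frac12+\theta_0$ is not a beta density, and it has
$$p_0(n)=\frac{(n_0+1)(3n_0+n_1+7)}{(n_0+n_1+3)(3n_0+n_1+4)}.$$
This rule can be placed at the root of an infinite tree whose other urns are Polya urns.

Theorem 5.1 also needs its condition on digits. Mix equally the Polya tree having every urn equal to $(1,1)$ with the one having every urn equal to $(1,2)$. The digit frequencies of $X_1$ reveal which tree was chosen, so urns of linear size suffice. Yet the mixture is not a Polya tree prior, since its splitting proportions are dependent.

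Both negative coefficients and several trees are needed in Theorem 7.1. The density $3(\theta_0-\theta_1)^2$ on two colors satisfies (c). It vanishes at an interior point, so it is not a positive mixture of Polya trees. The density proportional to $(\theta_0+\theta_1)^{-1}+(\theta_1+\theta_2)^{-1}$ on three colors also satisfies (c), and its polar sets cross.

Finally, degenerate priors can have small urns. One example is the law of $(t^2,2t(1-t),(1-t)^2)$ with $t$ uniform. Theorem 4.1 applies to all such priors, so their predictive probabilities are rational functions and their urn sizes have integer exponents. We have not classified them.
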